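# Causal Decomposition Analysis over All Allowability Specifications: Efficient Inference and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decomposition analysis (CDA) asks how much of a disparity would disappear if a treatment were allocated equitably. The answer depends on which covariate information is declared allowable, a value judgment on which stakeholders may disagree. Existing CDA estimators take one such judgment as given. We study the range of the estimand over all allowability specifications, meaning every subset, grouping and score of the candidate covariates. Its endpoints are values of a backward martingale transport problem, and we estimate them with regressions and a convex program. With regressions that converge at the parametric rate, the estimator is root-$n$ consistent for every covariate distribution. This holds for the observed disparity, and for the disparity reduction when the point of intervention has $K\le4$ levels. Under a bounded-density condition, it tolerates slower regressions and is semiparametrically efficient in these cases, so the search over specifications adds no asymptotic variance. Its confidence intervals cover all specifications simultaneously for every $K$. The restriction to four levels is sharp over unrestricted covariate distributions: for $K\ge5$, no estimator is uniformly root-$n$ consistent, even if every regression is known.

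## 1 Introduction

Causal decomposition analysis compares an observed disparity with the disparity that would remain under an equitable intervention. Following Jackson (2021), both are defined relative to *allowable* covariates, whose differences between groups are regarded as fair. Jackson, Chang, Meche and Nguyen (2026) give the influence function and a family of multiply robust estimators for a fixed choice of allowables.

Data cannot settle that choice, and it can change the findings (Chang et al., 2024). Nor is it only a choice among subsets of covariates. A stakeholder may allow a comorbidity index but not its components, or a disease stage but not the exact measurement. A finding is most convincing when it holds whichever judgment is adopted. This paper asks when such a claim can be established from a sample.

### 1.1 Contributions & Related Literature

We first express the range of a CDA estimand over all specifications as a known transport problem (Proposition 1). Our main results concern its estimation.

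* **Theorem 1** gives an estimator of the endpoints and confidence intervals valid for all specifications at once. The estimator is efficient for the observed disparity and for points of intervention with at most four levels. No smoothness or complexity restriction is placed on the specifications.
* **Theorem 2** shows that with five or more levels the minimax rate is polynomially slower than $n^{-1/2}$.

The question is a nonparametric form of extreme bounds analysis (Leamer, 1983). Berk et al. (2013) give simultaneous inference over linear submodels, and Ghosh and Rothenhäusler (2025) reconcile finitely many adjustment sets by reweighting the population. D'Amour and Franks (2021) express the effect of adjusting for a given score as a conditional covariance, which is the idea behind our formula (2).

The population optimization problem is not new. Rayo and Segal (2010) posed its planar case as a problem of information disclosure; see also Dworczak and Kolotilin (2019). Its duality and uniqueness theory is due to Kramkov and Xu (2022) and Kramkov and Sîrbu (2023, 2024). These authors take the distribution as known. Dughmi and Xu (2016) study persuasion from samples with finitely many actions. In CDA the distribution is unknown, and the variables being transported are themselves unknown regression functions. Even with those functions known, the entropy bound for convex functions (Bronshtein, 1976), the standard tool for empirical optimal transport (Manole and Niles-Weed, 2024), gives a root-$n$ rate only for binary points of intervention.

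We borrow three statistical devices. Cross-fitting follows Chernozhukov et al. (2018). Protecting validity with an estimated dual solution follows Dorn et al. (2025) and Ji et al. (2023). Our density condition plays the role of the margin condition in Luedtke and van der Laan (2016).

### 1.2 Motivating Example & Notation

In the example of Jackson et al. (2026), $G=1$ marks a historically disadvantaged group and $G=0$ an advantaged group. The outcome $Y$ is uncontrolled hypertension, and the point of intervention $Z$ is treatment intensification. We let $Z\in\{0,\dots,d\}$, so it has $K=d+1$ levels. The vector $X$ collects covariates that someone might consider allowable, such as age, blood pressure and comorbidities. The vector $N$ collects confounders that nobody considers allowable.

We observe $n$ independent copies of $O=(G,X,N,Z,Y)$. We write $\mathrm P_g$ and $\mathrm E_g$ for probability and expectation given $G=g$. Sample averages are $\mathrm P_n$ overall and $\mathrm P_{gn}$ within group $g$. Let
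$$\mu_1(z,N,X)=\mathrm E_1[Y\mid Z=z,N,X],\qquad \pi_1(z\mid N,X)=\mathrm P_1(Z=z\mid N,X),$$
and let $\omega(X)$ be the density ratio of $X$ in group 1 to group 0. Constants $C$ depend only on $d$ and on the bounds in the assumptions being used.

### 1.3 Outline of the Paper

Section 2 defines the range and gives its dual form. Section 3 presents the estimator and its properties. Section 4 gives the impossibility result, and Section 5 concludes. Proofs are in the Supplement.

## 2 Fixed versus Contested Allowability

### 2.1 Estimands and Identification

**Definition 1 (Specification).** An allowability specification is a variable $A=f(X,\xi)$, where $f$ is measurable and $\xi$ is uniform on $[0,1]$ and independent of $O$. It is *deterministic* if it does not depend on $\xi$.

The variable $\xi$ accommodates noisy versions of a covariate. We take $G=1$ as the standard population, as Jackson et al. (2026) do in their application. Their identification formulas become
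$$\theta_0(A)=\mathrm E_1\big[\mathrm E_0[Y\mid A]\big],\qquad \theta_1^*(A)=\mathrm E_1\Big[\sum_z\mu_1(z,N,X)\,\mathrm P_0(Z=z\mid A)\Big].\tag{1}$$
With outcome-allowables $A$, the observed disparity is $\mathrm E_1[Y]-\theta_0(A)$. If the intervention draws $Z$ from $\mathrm P_0(Z\mid A)$, the disparity reduction is $\mathrm E_1[Y]-\theta_1^*(A)$.

**Assumption 1 (Boundedness and overlap).** $Y$ is bounded, and $\mathrm P(G=g\mid X)$ and $\pi_1(z\mid N,X)$ are bounded away from zero for all $g$ and $z$.

Under consistency and exchangeability given $(N,X)$, $\theta_1^*(A)$ has its causal meaning for every $A$. Confounding is always controlled with all of $(N,X)$. Only the judgment about fairness varies.

We treat the two estimands together, writing $\theta(A)$ for either.

* For $\theta_1^*$, let $R=(\mathrm I(Z=z))_{z=1}^d$ and $\mathbf D=(D_z-D_0)_{z=1}^d$, where
$$D_z=\mu_1(z,N,X)+\frac{\mathrm I(Z=z)}{\pi_1(z\mid N,X)}\{Y-\mu_1(z,N,X)\}.$$
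* For $\theta_0$, take $d=1$, $R=Y$, $D_0=0$ and $\mathbf D=1$.

Set $\eta=\mathrm E_1[D_0]$, $U=\omega(X)\mathrm E_1[\mathbf D\mid X]$ and $V=\mathrm E_0[R\mid X]$. In both cases $\theta(A)=\eta+\mathrm E_1[\mathbf D\cdot\mathrm E_0[V\mid A]]$. Changing measure to group 0 and conditioning on $A$ gives
$$\theta(A)=\eta+\mathrm E_0\big[\mathrm E_0[U\mid A]\cdot\mathrm E_0[V\mid A]\big].\tag{2}$$

**Definition 2 (Allowability range).** Its endpoints are $\theta^-=\inf_A\theta(A)$ and $\theta^+=\sup_A\theta(A)$.

Checking every subset of covariates does not bound this range. For example, let $X$ be uniform on $[-1,1]^2$ in group 0, with $\omega=1+X_1/2$ and $\mathrm E_0[Y\mid X]=X_2$. All four subsets give $\theta_0=0$, but the scores $X_1\pm X_2$ give $\theta_0=\pm1/12$.

### 2.2 The Dual Form of the Range

Put $S=(U+V)/2$, $T=(U-V)/2$ and $W=(S,T)$. Let $\mathbb B\subset\mathbb R^d$ be a closed ball about the origin whose radius exceeds a known bound on $|U|$ and $|V|$. For $w=(s,t)$ and $m=(a,b)$, define
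$$q(w)=|s|^2-|t|^2,\qquad \ell_m(w)=q(w)-|s-a|^2+|t-b|^2.\tag{3}$$
The function $\ell_m$ is affine in $w$, with slope $2(a,-b)$. Formula (2) reads $\theta(A)=\eta+\mathrm E_0[q(\mathrm E_0[W\mid A])]$. Accordingly, let $F(W)$ be the supremum of $\mathrm E_0[q(M)]$ over joint laws of $(M,W)$ with $\mathrm E_0[W\mid M]=M$.

For a set $\mathcal H\subset\mathbb B$ and a map $\gamma:\mathcal H\to\mathbb B$, define the convex function
$$\psi_\gamma(w)=\sup_{a\in\mathcal H}\ell_{(a,\gamma(a))}(w).$$
Suppose every point of $\mathbb B$ is within distance $h$ of $\mathcal H$. Taking $a$ near $s$ in (3) shows that $\psi_\gamma+h^2\ge q$ on $\mathbb B^2$. By Jensen's inequality,
$$F(W)\le\mathrm E_0[\psi_\gamma(W)]+h^2\quad\text{for every map }\gamma.\tag{4}$$
Thus a single map $\gamma$ bounds the estimand under all specifications.

**Proposition 1.** *Under Assumption 1, the set of values $\theta(A)$ is the interval $[\theta^-,\theta^+]$, where $\theta^+=\eta+F(S,T)$ and $\theta^-=\eta-F(T,S)$. Moreover,*
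$$F(W)=\min\{\mathrm E_0[\psi_\gamma(W)]:\ \gamma:\mathbb B\to\mathbb B\text{ is 1-Lipschitz}\}.$$
*If $W$ has a Lebesgue density, the maximizer $M^*=(a^*,b^*)$ in the definition of $F(W)$ is a unique function of $X$, and the deterministic score $A^*=a^*(X)$ attains $\theta^+$.*

Given (2), this follows from Kramkov and Sîrbu (2023). Randomization does not affect the endpoints when $W$ has no atoms (Kramkov and Sîrbu, 2024, Theorem 2.1).

### 2.3 Prelude to Estimation

For a bounded function $M=(a,b)$ of $X$, define
$$H_1(M)=D_0+(a-b)\cdot\mathbf D,\qquad H_0(M)=(a+b)\cdot\{R-(a-b)\}.$$
Expanding (3) gives
$$\mathrm E_1[H_1(M)]+\mathrm E_0[H_0(M)]=\eta+\mathrm E_0[\ell_M(W)].\tag{5}$$
This suggests learning $\gamma$, finding for each person the pair $M$ that attains $\psi_\gamma$, and averaging $H_1$ and $H_0$ on fresh data.

## 3 Estimation Strategy for the Allowability Range

### 3.1 The Estimator

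We describe the estimator of $\theta^+$. For $\theta^-$, apply it to $-\theta$ by changing the signs of $D_0$ and $\mathbf D$. Set
$$\bar d=\max(d,3),\qquad h=n^{-1/(\bar d+1)}/\log n.$$
Let $\mathcal H\subset\mathbb B$ be an $h$-net with at most $Ch^{-d}$ points, and let $\Gamma$ be the set of 1-Lipschitz maps $\mathcal H\to\mathbb B$. Split the sample into three folds of equal size.

1. On the first fold, estimate $\mu_1,\pi_1,U,V$ by any method. Truncate so that $\hat\mu_1$ is bounded, $\hat\pi_1$ is bounded away from zero, and $\hat W(X)\in\mathbb B^2$.
2. On the second fold, find $\hat\gamma\in\Gamma$ minimizing $\mathrm P_{0n}[\psi_\gamma(\hat W)]$. This is a finite-dimensional convex program, because $\ell_{(a,b)}$ is convex in $b$.
3. Let $\hat M(X)=(\hat a,\hat\gamma(\hat a))$ attain the maximum in $\psi_{\hat\gamma}(\hat W(X))$, with a fixed rule for ties. On the third fold, compute
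$$\mathrm P_{1n}[\hat H_1(\hat M)]+\mathrm P_{0n}[H_0(\hat M)]+h^2,$$
where $\hat H_1$ uses $\hat\mu_1$ and $\hat\pi_1$. Empty averages are set to zero.

Rotate the folds and average the three results to obtain $\hat\theta^+$. The ratio $\omega$ can be estimated from the odds of $G$ given $X$, so no covariate density is modeled.

### 3.2 Accuracy and Simultaneous Inference

**Assumption 2 (Bounded density).** In group 0, $(U,V)$ has a bounded Lebesgue density on $\mathbb R^{2d}$.

Let $\Delta=W-\hat W$. With the fitted functions held fixed, define
$$r_n=\sum_z\|\hat\mu_1(z,\cdot)-\mu_1(z,\cdot)\|_{L_2(\mathrm P_1)}\,\|\hat\pi_1(z\mid\cdot)-\pi_1(z\mid\cdot)\|_{L_2(\mathrm P_1)},\qquad\rho_n=\mathrm E_0|\Delta|.$$
For $\theta_0$, set $r_n=0$. When Assumption 2 holds, $\rho_n$ denotes instead the smaller quantity
$$\rho_n=\inf_{\tau\ge0}\big\{\tau^2+\mathrm E_0[|\Delta|\,\mathrm I(|\Delta|>\tau)]\big\}\le\min\big\{\|\Delta\|_\infty^2,\ 2\|\Delta\|_2^{4/3}\big\}.$$
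Each error is maximized over the three rotations.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Uniformly over distributions,*
$$\mathrm E|\hat\theta^+-\theta^+|\le C\big\{n^{-1/2}+h^2+\mathrm E[\rho_n+r_n]\big\}.$$
*Here $h^2=o(n^{-1/2})$ for $d\le3$, and $h^2=o(n^{-2/K})$ for $d\ge4$.*

*(b) Suppose also that Assumption 2 holds, that $\hat\mu_1$ and $\hat\pi_1$ are $L_2$-consistent, and that $\rho_n+r_n=o_P(n^{-1/2})$. Then*
$$\hat\theta^+-\theta^+=\mathrm P_n[\varphi^+]+e_n+o_P(n^{-1/2}),\qquad0\le e_n\le Ch^2,$$
*where*
$$\varphi^+(O)=\sum_{g=0}^1\frac{\mathrm I(G=g)}{\mathrm P(G=g)}\big\{H_g(M^*)-\mathrm E_g[H_g(M^*)]\big\}$$
*is the nonparametric efficient influence function of $\theta^+$. In particular, $\hat\theta^+$ is asymptotically normal and efficient for $\theta_0$, and for $\theta_1^*$ when $K\le4$.*

*(c) Suppose the conditions of (b) hold and the influence functions of both endpoints have positive variance. Let $\hat\sigma_\pm^2$ be the sample variances of their cross-fitted estimates. For every $K$, the interval*
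$$\big[\hat\theta^--z_{1-\alpha/2}\hat\sigma_-/\sqrt n,\ \ \hat\theta^++z_{1-\alpha/2}\hat\sigma_+/\sqrt n\big]$$
*contains $\theta(A)$ for all specifications $A$ simultaneously with probability at least $1-\alpha-o(1)$.*

The condition on $\rho_n$ in (b) holds if $\hat U$ and $\hat V$ converge faster than $n^{-1/4}$ uniformly, or faster than $n^{-3/8}$ in $L_2$. No rate is assumed for learning the extremal specification. The proof derives one.

### 3.3 Perspectives from the Influence Function

The proof shows that $\varphi^+$ is also the efficient influence function of $\theta(A^*)$ with $A^*$ held fixed. This is the influence function of Jackson et al. (2026) at that specification. For $K\le4$, an analyst who must search all specifications therefore attains the same asymptotic variance as one who is told the extremal specification in advance.

### 3.4 Extensions

**Agreed allowables.** Suppose every specification must include a finite-valued function $B(X)$, such as sex and age group. Then (2) can be optimized separately in each stratum, so $\theta^+=\eta+\sum_j\mathrm P_0(B=j)F(W\mid B=j)$. Fit one $\hat\gamma$ per stratum. The lemmas in the Supplement apply within strata, and Theorem 1 follows with constants that also depend on the stratum probabilities.

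**No bounded density.** Assumption 2 fails when, for example, $X$ is discrete. Valid intervals remain available. Draw for each person an independent $\zeta$, uniform on a ball of fixed small radius $\tau$ in $\mathbb R^{2d}$. Then $W+\zeta$ has a bounded density, and
$$F(W)\le F(W+\zeta)\le F(W)+C\tau.$$
The first inequality holds because a specification may ignore $\zeta$, and the second because $q$ is Lipschitz on bounded sets. Enlarge $\mathbb B$, replace $\hat W$ by $\hat W+\zeta$, and add $\ell_M(\zeta)-\ell_M(0)$ to $H_0(M)$. Identity (5) then holds for $W+\zeta$, so the proof of (c) applies unchanged. The limiting interval is wider by $O(\tau)$.

## 4 Settings where Root-$n$ Estimation Is Impossible

Theorem 1(c) gives valid intervals for every $K$, but the excess $e_n$ need not be negligible when $K\ge5$. Over unrestricted covariate distributions, no other estimator restores the root-$n$ rate.

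**Theorem 2.** *Let $K\ge5$, and let $\theta^+$ be the upper endpoint for $\theta_1^*$. There is a fixed, known conditional law of $(G,Z,Y)$ given $X$, satisfying Assumption 1 with $N$ empty, such that for all large $n$*
$$\inf_{\hat\theta}\ \sup_{\text{laws of }X}\ \mathrm E|\hat\theta-\theta^+|\ \ge\ c_K\,\frac{n^{-6/(3K-2)}}{\log n},$$
*where $c_K>0$ and $X$ ranges over a fixed compact set.*

The exponent is at most $6/13<1/2$. Randomized specifications are not the cause, since adding an irrelevant uniform covariate to $X$ lets deterministic specifications reproduce them.

**Corollary.** *With the regressions known and the law of $X$ unrestricted, the allowability range of the disparity reduction can always be estimated at the uniform rate $n^{-1/2}$ if and only if $K\le4$.*

This combines Theorem 2 with Theorem 1(a) at $\rho_n=r_n=0$. A continuous point of intervention can encode any number of levels, by spreading each level uniformly over a subinterval of $[0,1]$. Without further restrictions, its allowability range therefore has no uniform polynomial rate of estimation.

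## 5 Conclusion

An analyst can report a preferred allowability specification together with an interval that covers all competing ones. If the interval for the disparity reduction excludes zero, disagreement about which information in $X$ is allowable cannot change the sign of the finding. The range includes scores that no stakeholder would endorse, so an interval containing zero does not refute the preferred analysis. Because $\theta_0(A)$ is an ordinary covariate-adjusted mean, the results also give efficient extreme bounds for covariate adjustment outside disparities research.

Several questions remain open. For $K\ge5$ we place the minimax exponent between $2/K$ and $6/(3K-2)$ but do not determine it. The distributions in Theorem 2 violate Assumption 2, so the threshold under that assumption may be higher. For the residual disparity, the range is sharp when the outcome-allowables are fixed at $B$. When both kinds of allowables vary, subtracting endpoints gives valid bounds that need not be sharp. Continuous agreed allowables and finite-sample performance are not studied here.

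## A Supplemental Material: Proofs

### A.1 Commonly Used Definitions and Proof of Proposition 1

In Sections A.1–A.3, $\mathrm E$ means $\mathrm E_0$.

We use Theorem 2.5 and Example 2.4 of Kramkov and Sîrbu (2023). For square-integrable $W$, they state that the supremum defining $F(W)$ is attained, and that it equals the minimum of $\mathrm E[\sup_{a\in\mathbb R^d}\ell_{(a,\gamma(a))}(W)]$ over 1-Lipschitz $\gamma:\mathbb R^d\to\mathbb R^d$.

Restrict a minimizer to $\mathbb B$ and project its values onto $\mathbb B$. The result $\gamma^*$ is 1-Lipschitz, and by (3) neither operation increases the objective. With (4), this gives $F(W)=\mathrm E[\psi^*(W)]$ for $\psi^*=\psi_{\gamma^*}$.

A maximizer $M^*=(a^*,b^*)$ can be generated from $W$ and $\xi$. It is therefore a specification, and it attains $\theta^+$. The lower endpoint follows from $q(t,s)=-q(s,t)$. Choosing at random between the two extremal specifications, and recording the choice in $A$, gives every intermediate value.

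Now let $\gamma$ be a Lipschitz map. Let $\alpha$ be a function of $a^*$ with values in the domain of $\gamma$, and put $M=(\alpha,\gamma(\alpha))$. Since $\ell_M$ is affine and $\mathrm E[W\mid M^*]=M^*$, we have $\mathrm E[\ell_M(W)]=\mathrm E[\ell_M(M^*)]$. By (3),
$$\mathrm E[\psi_\gamma(W)-\ell_M(W)]+\mathrm E|\gamma(\alpha)-b^*|^2=\mathrm E[\psi_\gamma(W)]-F(W)+\mathrm E|\alpha-a^*|^2.\tag{6}$$
Both integrands on the left are nonnegative.

Taking $\gamma=\gamma^*$ and $\alpha=a^*$ gives $b^*=\gamma^*(a^*)$ and $\psi^*(W)=\ell_{M^*}(W)$ almost surely. Thus $2(a^*,-b^*)$ is a subgradient of $\psi^*$ at $W$. If $W$ has a density, $\psi^*$ is almost surely differentiable at $W$, which determines $M^*$. Since $a^*$ determines $b^*$, the score $a^*$ attains $\theta^+$. ∎

For $\gamma\in\Gamma$, define the excess
$$\mathcal E(\gamma)=\mathrm E[\psi_\gamma(W)]+h^2-F(W),$$
which is nonnegative by (4). Let $M_\gamma=(\alpha,\gamma(\alpha))$, where $\alpha$ is the point of $\mathcal H$ nearest to $a^*$. Identity (6) gives
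$$\mathrm E[\psi_\gamma(W)-\ell_{M_\gamma}(W)]+\mathrm E|\gamma(\alpha)-b^*|^2\le\mathcal E(\gamma),\qquad\mathrm E|M_\gamma-M^*|^2\le\mathcal E(\gamma)+h^2.\tag{7}$$
At $W$, write $\psi_\gamma-\psi^*=(\psi_\gamma-\ell_{M_\gamma})+(\ell_{M_\gamma}-\ell_{M^*})$. The first term lies in $[0,C]$, and the second is at most $C|M_\gamma-M^*|$ in absolute value. Hence
$$\mathrm E[(\psi_\gamma-\psi^*)^2(W)]\le C\{\mathcal E(\gamma)+h^2\}.\tag{8}$$

### A.2 Learning the Dual Map

This section holds for every law of $W$ on $\mathbb B^2$. The main step approximates $\psi_\gamma$ by few affine functions in two norms at once. Put $\kappa=4/(4\bar d-1)$, so that $\kappa>1/\bar d$.

**Lemma A.1.** *For every $\gamma\in\Gamma$ and $J\ge1$, there is a maximum $\phi$ of at most $CJ$ functions $\ell_m$, with $m\in\mathbb B^2$, such that*
$$0\le\psi_\gamma-\phi\le CJ^{-\kappa}\ \text{ on }\mathbb B^2,\qquad\mathrm E[(\psi_\gamma-\phi)(W)]\le C\{\mathcal E(\gamma)+h^2+J^{-2/\bar d}\}.$$

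*Proof.* We choose two subsets of the graph of $\gamma$, one for each bound, and take the maximum of $\ell_m$ over their union.

The first subset lies above a $J^{-1/d}$-net of $\mathcal H$ with at most $CJ$ points. Its point $\alpha$ nearest to $a^*$ satisfies $|\alpha-a^*|\le h+J^{-1/d}$. Identity (6) gives the bound on the expectation.

For the second subset, let $r=J^{-2/(4d-1)}$, and partition $\mathcal H$ into at most $Cr^{-d}$ cells of diameter at most $r$. Fix a graph point $m_0$ above a cell. Every graph point $m$ above that cell satisfies $|m-m_0|\le2r$, and
$$\ell_m(w)=\ell_{m_0}(w)+\nabla q(w-m_0)\cdot(m-m_0)-q(m-m_0).$$
The last term is $O(r^2)$.

By Bronshtein and Ivanov (1975), a compact convex subset of the unit ball of $\mathbb R^{2d}$ is within Hausdorff distance $r$ of the convex hull of at most $Cr^{-(2d-1)/2}$ of its points. Apply this to the convex hull of the vectors $(m-m_0)/(2r)$. By Carathéodory's theorem, the selected points can be taken among these vectors, at the cost of a factor $2d+1$ in their number.

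Keeping only the corresponding $m$ changes the maximum of the middle term by $O(r^2)$, uniformly in $w\in\mathbb B^2$. Over all cells we keep at most $Cr^{-d-(2d-1)/2}=CJ$ points. The total error is at most $Cr^2\le CJ^{-\kappa}$. ∎

**Lemma A.2.** *Fix $c_0>0$. Let $\hat{\mathrm E}$ be the average over at least $c_0n$ independent copies of $W$, and let $\hat\gamma$ minimize $\hat{\mathrm E}[\psi_\gamma]$ over $\Gamma$. For $n$ beyond a threshold that does not depend on the law of $W$, $\mathcal E(\hat\gamma)\le3h^2$ with probability at least $1-1/n$.*

*Proof.* Let $J_k=2^kn^{1/4}$ for $0\le k\le k_*$, where $k_*$ is the first index with $J_{k_*}\ge h^{-\bar d}$. Let $\Phi_k$ be the class of maxima of at most $CJ_k$ functions $\ell_m$, with $m$ in a fixed $1/n$-net of $\mathbb B^2$. Then $\log|\Phi_k|\le CJ_k\log n$. Put $\Phi_{-1}=\{\psi^*\}$. Sup norms below are over $\mathbb B^2$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
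$$|(\hat{\mathrm E}-\mathrm E)f|\le C\sqrt{\mathrm E[f^2]\,\frac{J_k\log n}{n}}+C\|f\|_\infty\frac{J_k\log n}{n}\tag{9}$$
for all $0\le k\le k_*$ and all $f\in\Phi_k-\Phi_{k-1}$. We work on this event.

Fix any $\gamma\in\Gamma$ and let $e=\mathcal E(\gamma)+h^2$. For $k<k_*$, obtain $\phi_k\in\Phi_k$ by applying Lemma A.1 with $J_k$ and rounding each $m$ to the net. Obtain $\phi_{k_*}$ by rounding $\psi_\gamma$ itself. Rounding adds an error $O(1/n)$, which both bounds of Lemma A.1 absorb. Multiplying those bounds gives
$$\mathrm E[(\psi_\gamma-\phi_k)^2]\le CJ_k^{-\kappa}\big(e+J_k^{-2/\bar d}\big).$$
For $k\ge1$, the difference $\phi_k-\phi_{k-1}$ obeys the same second-moment bound and has sup norm at most $CJ_k^{-\kappa}$. The difference $\phi_0-\psi^*$ is bounded, and by (8) its second moment is at most $C(e+J_0^{-\kappa-2/\bar d})$.

Summing (9) over these $O(\log n)$ differences gives
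$$|(\hat{\mathrm E}-\mathrm E)(\psi_\gamma-\psi^*)|\le C(\log n)^2\big\{\sqrt{e\beta_1}+\beta_1+\sqrt{\beta_2}\big\},\tag{10}$$
where
$$\beta_1=\frac{J_0+J_{k_*}^{1-\kappa}}{n},\qquad\beta_2=\max_k\frac{J_k^{1-\kappa-2/\bar d}}{n}.$$
Let $\epsilon=\kappa-1/\bar d>0$. Up to logarithmic factors, $J_{k_*}=n^{\bar d/(\bar d+1)}$. Since $\bar d\ge3$, we have, again up to logarithmic factors,
$$\beta_1\le\big(n^{-1/4}+J_{k_*}^{-\epsilon}\big)\,n^{-2/(\bar d+1)},\qquad\beta_2\le\frac{J_0^{-\epsilon}J_{k_*}^{1-3/\bar d}}{n}=n^{-\epsilon/4}\,n^{-4/(\bar d+1)}.$$
So $\beta_1$ and $\sqrt{\beta_2}$ are smaller than $h^2$ by a positive power of $n$. Because $e\ge h^2$, the right side of (10) is at most $e/2$ for large $n$, simultaneously for all $\gamma$.

The restriction of $\gamma^*$ to $\mathcal H$ belongs to $\Gamma$, and its function $\psi$ is at most $\psi^*$. Therefore $\hat{\mathrm E}[\psi_{\hat\gamma}-\psi^*]\le0$, and
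$$\mathcal E(\hat\gamma)-h^2=\mathrm E[\psi_{\hat\gamma}-\psi^*]\le\tfrac12\{\mathcal E(\hat\gamma)+h^2\}.$$
Rearranging proves the lemma. ∎

### A.3 The Effect of Estimating the Regressions

Let $\psi$ be a supremum of functions $\ell_m$ with $m\in\mathbb B^2$. It is convex and $C$-Lipschitz on $\mathbb R^{2d}$. Define
$$\operatorname{osc}_\tau(w)=\sup\{|p-p'|:\ p\in\partial\psi(w),\ p'\in\partial\psi(w'),\ |w-w'|\le\tau\}.$$
Estimates of the following kind appear in Carlier et al. (2024). We include a short proof.

**Lemma A.3.** *Under Assumption 2, $\mathrm E[\operatorname{osc}_\tau(W)]\le C\tau$ for every such $\psi$ and every $\tau>0$.*

*Proof.* The oscillation is bounded, so we may assume $\tau\le1$. Let $Q(w)\ge0$ be the average of $\psi(w+u)-\psi(w)$ over $|u|\le4\tau$.

For $p\in\partial\psi(w)$, the function $f(u)=\psi(w+u)-\psi(w)-p\cdot u$ is nonnegative and convex, and its average over that ball is $Q(w)$. If $|u|\le2\tau$, then $f(u)$ is at most the average of $f$ over the ball of radius $2\tau$ about $u$. Hence $f(u)\le2^{2d}Q(w)$.

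If $p'\in\partial\psi(w+u')$ with $|u'|\le\tau$, then moving a distance $\tau$ from $u'$ in the direction $p'-p$ raises $f$ by at least $\tau|p'-p|$. Thus $\operatorname{osc}_\tau(w)\le2^{2d}Q(w)/\tau$.

Let $\chi\ge0$ be smooth and compactly supported, with $\chi\ge1$ on $\mathbb B^2$. By Assumption 2 and Fubini's theorem,
$$\mathrm E[Q(W)]\le C\int\chi Q=C\int\psi(w)\,\operatorname*{avg}_{|u|\le4\tau}\{\chi(w-u)-\chi(w)\}\,dw\le C\tau^2.$$
The last step is Taylor's theorem, in which the linear term averages to zero. ∎

**Lemma A.4.** *Fix $\hat W(X)\in\mathbb B^2$ and $\gamma\in\Gamma$. Let $\hat M$ attain $\psi_\gamma(\hat W)$, and let $\hat{\mathcal E}(\gamma)$ be the excess for the law of $\hat W$. Then:*

*(i) $0\le\mathrm E[\psi_\gamma(W)-\ell_{\hat M}(W)]\le C\rho_n$.*

*(ii) $\mathcal E(\gamma)\le4\hat{\mathcal E}(\gamma)+h^2+C\rho_n$.*

*(iii) Under Assumption 2, $\mathrm E|\hat M-M^*|\le C\{\mathcal E(\gamma)+h^2+\rho_n\}^{1/2}$.*

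*Proof.* Write $\psi=\psi_\gamma$ and $\Omega=|\Delta|\operatorname{osc}_{2|\Delta|}(W)$. For either definition of $\rho_n$,
$$\mathrm E[\Omega]+\mathrm E|\Delta|^2\le C\rho_n.$$
Without Assumption 2 this follows from boundedness. With it, split on the event $|\Delta|\le\tau$ and use Lemma A.3. Below, $p$ is a subgradient of $\psi$ at $W$.

(i) The slope $\hat p$ of $\ell_{\hat M}$ is a subgradient at $\hat W$. Convexity gives
$$0\le\psi(W)-\ell_{\hat M}(W)\le(p-\hat p)\cdot\Delta\le\Omega.$$

(ii) Generate a maximizer $M^\dagger=(a^\dagger,b^\dagger)$ for $F(\hat W)$ from $\hat W$ and independent noise. Let $\alpha\in\mathcal H$ be nearest to $a^\dagger$. Put $M=(\alpha,\gamma(\alpha))$ and $f=\psi-\ell_M$, which is nonnegative on $\mathbb R^{2d}$. Applying (7) to $\hat W$ shows that $\mathrm E[f(\hat W)]$ and $\mathrm E|\gamma(\alpha)-b^\dagger|^2$ are each at most $\hat{\mathcal E}(\gamma)$.

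Since $f(\hat W-\Delta)\ge0$ and $\ell_M$ is affine,
$$f(W)\le2f(\hat W)+\{\psi(\hat W+\Delta)+\psi(\hat W-\Delta)-2\psi(\hat W)\}\le2f(\hat W)+\Omega.$$
The second inequality compares subgradients at $W$ and $W-2\Delta$.

Now let $\bar W=(\bar S,\bar T)=\mathrm E[W\mid M^\dagger]=M^\dagger+\mathrm E[\Delta\mid M^\dagger]$. By (3) and the definition of $F$,
$$\mathrm E[\ell_M(W)]=\mathrm E[\ell_M(\bar W)]\le F(W)+\mathrm E|\bar T-\gamma(\alpha)|^2\le F(W)+2\hat{\mathcal E}(\gamma)+2\mathrm E|\Delta|^2.$$
Adding the bound on $\mathrm E[f(W)]$ proves (ii).

(iii) Let $M$ be any random point of the graph of $\gamma$. Let $\tilde p$ be the slope of $\ell_M$, and put $f=\psi-\ell_M\ge0$. Take $u$ of length $\tau$ in the direction $\tilde p-p$, and $p'\in\partial\psi(W+u)$. Then
$$0\le f(W+u)\le f(W)+(p'-\tilde p)\cdot u\le f(W)+\tau\operatorname{osc}_\tau(W)-\tau|\tilde p-p|.$$
Apply this to $M=\hat M$ and to $M=M_\gamma$. By (i), (7) and Lemma A.3,
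$$\mathrm E|\hat M-M_\gamma|\le C\tau+C\{\mathcal E(\gamma)+\rho_n\}/\tau.$$
Optimize over $\tau$, and use (7) to pass from $M_\gamma$ to $M^*$. ∎

### A.4 Proof of Theorem 1

**Error decomposition.** Consider one rotation, with estimate $\hat\theta$. With probability $1-O(1/n)$, each fold contains at least $c_0n$ members of each group, for some fixed $c_0>0$. Condition on the first fold and the group labels, and apply Lemma A.2 to the law of $\hat W(X)$ in group 0. With Lemma A.4(ii), this gives
$$0\le\mathcal E(\hat\gamma)\le13h^2+C\rho_n\tag{11}$$
with probability $1-O(1/n)$.

We have $\mathrm E_1[\hat D_z-D_z\mid N,X]=(\hat\mu_1-\mu_1)(1-\pi_1/\hat\pi_1)$, evaluated at level $z$. So replacing $H_1$ by $\hat H_1$ changes (5) by $O(r_n)$. Write $\hat H_0=H_0$. Identity (5) and Lemma A.4(i) give
$$\hat\theta-\theta^+=\sum_{g=0}^1(\mathrm P_{gn}-\mathrm E_g)[\hat H_g(\hat M)]+\mathcal E(\hat\gamma)+O(\rho_n+r_n),\tag{12}$$
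where the averages are over the third fold.

**Part (a).** Given the first two folds and the group labels, the sum in (12) is centered and has variance $O(1/n)$. The estimator is bounded, so the exceptional event contributes $O(1/n)$ to its risk. Part (a) follows from (11) and (12).

**The expansion in (b).** Lemma A.4(iii) and (11) give $\mathrm E_0|\hat M-M^*|\to0$ in probability. By boundedness, overlap and consistency, $\hat H_g(\hat M)\to H_g(M^*)$ in $L_2(\mathrm P_g)$, in probability. Conditional Chebyshev bounds let us replace $\hat H_g(\hat M)$ by $H_g(M^*)$ in (12), with error $o_P(n^{-1/2})$.

The resulting sum equals the fold average of $\varphi^+$ up to $o_P(n^{-1/2})$. Average over the rotations, and let $e_n$ be the average of $\min\{\mathcal E(\hat\gamma),13h^2\}$. This gives the stated expansion.

**Efficiency.** Consider a submodel $d\mathrm P_\epsilon=(1+\epsilon f)\,d\mathrm P$, with $f$ bounded and of mean zero. By Assumption 1, the functions $\mu_1$, $\pi_1$ and $W$ change by $O(\epsilon)$ uniformly. Keep $M^*$, $A^*$, $\psi^*$ and $H_g$ fixed at their values under $\mathrm P$, and put
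$$L_\epsilon=\eta_\epsilon+\mathrm E_{0,\epsilon}[\ell_{M^*}(W_\epsilon)].$$
Since $\ell_{M^*}$ supports $\psi^*$ at $W$,
$$\psi^*(W_\epsilon)-\ell_{M^*}(W_\epsilon)\le C|\epsilon|\operatorname{osc}_{C|\epsilon|}(W).$$
By (4) and Lemma A.3, $\theta^+(\mathrm P_\epsilon)\le L_\epsilon+O(\epsilon^2)$.

Also $\mathrm E_{0,\epsilon}[W_\epsilon\mid A^*]=M^*+O(\epsilon)$ uniformly, so (3) gives $\theta(A^*;\mathrm P_\epsilon)=L_\epsilon+O(\epsilon^2)$. Since $\theta(A^*;\mathrm P_\epsilon)\le\theta^+(\mathrm P_\epsilon)$, both equal $L_\epsilon+O(\epsilon^2)$.

Finally, (5) and the product form of the error in $D_z$ give
$$L_\epsilon=\sum_g\mathrm E_{g,\epsilon}[H_g(M^*)]+O(\epsilon^2).$$
Its derivative at zero is $\mathrm E[\varphi^+f]$. Bounded scores are dense in the nonparametric tangent space. Hence $\varphi^+$ is the efficient influence function of both $\theta^+$ and $\theta(A^*)$.

**Part (c).** The $L_2$ convergence above makes $\hat\sigma_\pm$ consistent. Since $e_n\ge0$, the central limit theorem shows that the upper confidence limit falls below $\theta^+$ with probability at most $\alpha/2+o(1)$. The same argument applied to $-\theta$ handles the lower limit. Every $\theta(A)$ lies in $[\theta^-,\theta^+]$, so a union bound completes the proof. ∎

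### A.5 Proof of Theorem 2

We construct laws under which $\theta^+$ encodes the average absolute bias of many coins, each observed only a few times.

**Step 1: Reduction.** Let $d\ge4$, and let $X=(X_+,X_-)$ take values in the product of two unit balls of $\mathbb R^d$. Let $G$ be a fair coin independent of $X$, and put $\lambda=1/(4K^2)$.

In group 0, let $Y=0$ and
$$\mathrm P_0(Z=z\mid X)=1/K+\lambda(X_+-X_-)_z\quad(z\ge1).$$
In group 1, let $Z$ be uniform, and let $Y$ be binary with
$$\mu_1(0,X)=\frac12-\frac\lambda K\sum_{z=1}^d(X_++X_-)_z,\qquad\mu_1(z,X)=\mu_1(0,X)+\lambda(X_++X_-)_z.$$
These are valid probabilities, and Assumption 1 holds. Formula (2) gives $\theta^+=1/2+\lambda^2F(X)$. It suffices to prove the bound for $F(X)$.

**Step 2: The covariate laws.** For a small $p>0$, put
$$\beta=\frac{p}{10d},\qquad r=\frac{p^{3/2}}4.$$
For $a\in\mathbb R^d$, define $\chi(a)\in\mathbb R^{d-1}$ and a unit vector $e(a)\in\mathbb R^d$ by
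$$\chi_l(a)=\operatorname{dist}(a_l/p,\ \mathbb Z/d)\quad(l<d),\qquad e(a)=\Big(\chi(a),\sqrt{1-|\chi(a)|^2}\Big).$$
The map $\chi$ is $1/p$-Lipschitz and satisfies $|\chi|\le1/4$. Hence
$$|\chi(a)-\chi(a')|^2\le|e(a)-e(a')|^2\le2|a-a'|^2/p^2.\tag{13}$$

Index *blocks* by $j=(\mathbf k,\mathbf i)$. Here $\mathbf k\in\mathbb Z^d$ satisfies $|p\mathbf k/d|\le1/2$, and $\mathbf i\in\mathbb Z^{d-1}$ satisfies $0\le i_l\le p^{-1/2}/(2d)$. There are $J\asymp p^{-(3d-1)/2}$ blocks. Block $j$ has center
$$c_j=p\mathbf k/d+p^{3/2}(\mathbf i,0)$$
and two *sites* $c_j\pm\beta\iota$, where $\iota$ is the last coordinate vector. Both sites have $\chi=\sqrt p\,\mathbf i$, and so share the direction $e_j=e(c_j)$.

Distinct sites with the same $\mathbf i$ are at least $2\beta$ apart. Sites with different $\mathbf i$ have $\chi$-values at least $\sqrt p$ apart, so they are at least $p^{3/2}$ apart. For small $p$, all distinct sites are therefore at least $4r$ apart.

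Given $u\in[-1,1]^J$, draw $X$ by choosing a block $j$ uniformly and then a type.

* With probability $1-p$ the person is *common*. Then $X_-=-(p/2)e_j$, and $X_+$ is either site with equal probability.
* With probability $p$ the person is *rare*. Then $X_-=\{(1-2p)/4\}e_j$, and $X_+=c_j\pm\beta\iota$ with probabilities $(1\pm u_j)/2$.

In each block, call the site with less rare mass *light* and the other *heavy*, breaking ties arbitrarily. We claim that, uniformly in $u$,
$$F(X)=\mathrm E|X_+|^2-\frac{p^2}{16}-\frac{2p\beta^2}{J}\sum_j|u_j|+O(p^{7/2}).\tag{14}$$

**Step 3: The lower bound in (14).** Let $A$ report the block and site, with one exception. Conditional on block $j$, rare mass $p|u_j|/2$ at the heavy site is reported as light.

Each report then has rare fraction $p$, so $\mathrm E[X_-\mid A]=-(p/4)e_j$. Predicting $X_+$ by the reported site shows that its expected conditional variance within block $j$ is at most $(p|u_j|/2)(2\beta)^2$. Thus $\mathrm E[q(\mathrm E[X\mid A])]$ is at least the right side of (14) without its remainder.

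**Step 4: The upper bound in (14).** Let $\mathcal R$ be the union of the open balls of radius $r$ about the light sites. Put $\delta=2(2\beta-r)^2$, so that
$$\delta=8\beta^2\{1+O(\sqrt p)\},\qquad\delta\le p^2/200.$$
On the unit ball, define
$$\varrho(a)=p/4+\delta\,\mathrm I(a\in\mathcal R),\qquad\gamma(a)=-\varrho(a)e(a).$$
Inequality (4) applies with $h=0$, as it does not require $\gamma$ to be Lipschitz.

At a support point $x=(s,\sigma e_j)$ we have $\psi_\gamma(x)=|s|^2+\sup_af(a)$, where
$$f(a)=\{\varrho(a)^2+2\sigma\varrho(a)\}-\sigma\varrho(a)|e(a)-e_j|^2-|a-s|^2.$$
We check that $a=s$ maximizes $f$.

*Common points,* with $\sigma=-p/2$. By (13) and $\varrho\le p/2$, the last two terms sum to at most $-|a-s|^2/2$. The term in braces is constant on $|a-s|<r$. Elsewhere it can increase by at most $\delta p/2\le p^3/400$, which is less than $r^2/2=p^3/32$. Hence $f(a)\le f(s)$.

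*Rare points,* with $\sigma=(1-2p)/4\ge1/5$. The last two terms are nonpositive. The term in braces increases only if $s$ is heavy and $a\in\mathcal R$. The increase is then $\delta\{(1-p)/2+\delta\}\le\delta/2$. There are two cases.

* If $a$ lies in the ball of a site with the same $\mathbf i$, then $|a-s|^2\ge(2\beta-r)^2=\delta/2$.
* Otherwise $|e(a)-e_j|\ge\sqrt p-r/p=3\sqrt p/4$. Then $\sigma\varrho(a)|e(a)-e_j|^2\ge p^2/40>\delta/2$.

In both cases $f(a)\le f(s)$.

We now average $f(s)$ within block $j$. The mean of $\sigma$ is $-p/4$, so the baseline $\varrho=p/4$ contributes $-p^2/16$. At the light site, $f(s)$ has the additional term $\delta(p/2+2\sigma+\delta)$. Its contribution is
$$\delta\Big\{\frac{1-p}{2}\Big(-\frac p2\Big)+\frac{p(1-|u_j|)}{2}\cdot\frac{1-p}{2}\Big\}+O(\delta^2)=-2p\beta^2|u_j|+O(p^{7/2}).$$
Averaging over blocks and using (4) proves (14).

**Step 5: Indistinguishable priors.** We use the moment-matching method of Lepski et al. (1999). By Lemma 1 of Cai and Low (2011) and Bernstein's theorem on polynomial approximation of $|x|$, for each even $L$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with two properties. Their first $L$ moments agree, and their means of $|x|$ differ by at least $c/L$, for an absolute constant $c>0$.

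Take $L=2\lceil\log n\rceil$ and $p=n^{-2/(3d+1)}$, so that $np\asymp J$. Draw the $u_j$ independently, all from $\nu_0$ or all from $\nu_1$.

The law of the sampled blocks and types does not depend on $u$. The number $n_j$ of rare observations in block $j$ is binomial with bounded mean, so
$$\mathrm P\big(\max_jn_j>L\big)\le J\,C^L/L!\to0.$$
Given the blocks and types, the probability of any pattern of sites is a product over $j$ of polynomials in $u_j$ of degree $n_j$. When all $n_j\le L$, its expectation is the same under both priors. The conditional law of the remaining data given $X$ does not involve $u$. The two mixture laws of the sample therefore have total variation distance tending to zero.

Finally,
$$\mathrm E|X_+|^2=\text{constant}+\frac{2p\beta}{J}\sum_ju_j\,(c_j\cdot\iota),$$
and the sum has mean zero under both priors. By (14) and Chebyshev's inequality, $F(X)$ lies within
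$$O_P\big(p^2J^{-1/2}+p^{7/2}\big)=o_P(p^3/L)$$
of a nonrandom center under each prior. The two centers differ by at least $2cp\beta^2/L$, which is of order $p^3/L$.

An estimator with worst-case risk below a sufficiently small multiple of $p^3/L$ would distinguish the two mixtures by choosing the nearer center. This contradicts the total variation bound. Since $p^3=n^{-6/(3K-2)}$, the theorem follows. ∎
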